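\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\im}{\mathrm i}
\newcommand{\cO}{\mathcal O}
\newcommand{\st}{\operatorname{s.t.}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\title{Undecidability of Continuous Decision Rules in Two-Stage Robust Quadratic Optimization and Optimal Power Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-stage quadratic problems with equalities under ellipsoidal uncertainty. The second stage consists of recourse controls and of state variables that solve the equalities. We ask whether it can be chosen as a continuous function of the uncertainty, with strict inequalities and a non-singular Jacobian, and we determine the dimensions in which this question is decidable. With at most one uncertain parameter or at most one recourse control, the first-stage decisions that admit such a rule form a computable semialgebraic set. In all other dimensions no algorithm exists. Undecidability persists for lossless AC power networks with two uncertain loads and two adjustable generators, when susceptances are arbitrary and lines have no flow limits. No algorithm separates the networks where a polynomial policy keeps all voltage magnitudes within $2\%$ of nominal from those where every continuous policy lets some voltage fall by more than $12\%$. Consequently, the degree, the number of affine pieces and the Lipschitz constant that a feasible continuous policy needs have no computable bounds.
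\end{abstract}

\section{Introduction}\label{sec:intro}

Many decisions can be corrected after uncertain data have been observed. Adjustable robust optimization (ARO), introduced in \cite{BGGN}, describes the correction by a \emph{decision rule}, which maps each realization of the uncertainty to a second-stage decision. The model allows any rule. Algorithms, however, often search among continuous ones: affine functions, polynomials, continuous piecewise affine functions or neural networks. There is also a physical reason to want continuity. The load in a power system drifts over time, and a generator that follows a rule cannot reach a new set point without passing through intermediate ones.

Kuryatnikova, Ghaddar and Molzahn \cite{KGM} study ARO in which the rule is defined implicitly by quadratic equalities, with AC optimal power flow (ACOPF) as the main application. Under a non-singularity condition on the Jacobian, they cover the uncertainty ellipsoid by small sets and approximate a local rule on each of them. Second-stage variables that the equalities leave free are moved to the first stage.

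Their approach raises two questions. When do local rules fit together into one continuous rule on the ellipsoid? And can a convergent algorithm be designed if the free variables remain adjustable, as they are in corrective redispatch? One might expect that enlarging the class of rules, while improving a dual bound, would eventually settle any instance with a safety margin. We show that this is false and find the exact dimensions at which decidability is lost.

\subsection{Contribution}\label{subsec:contr}

We obtain two main results.\medskip

\noindent\textbf{A complete classification by dimension.}
Let $n_\zeta$ be the number of uncertain parameters and $n_u$ the number of recourse controls. The numbers of state variables and constraints are unrestricted. We require rules to satisfy the inequalities strictly and to keep the Jacobian non-singular. Existence of a continuous rule is then decidable if and only if $\min\{n_\zeta,n_u\}\le1$ (Theorem~\ref{thm:main}). In the decidable range, which includes the case $n_u=0$ of \cite{KGM}, all first-stage decisions with a continuous rule can be computed. Outside this range, no algorithm can even produce convergent lower bounds on the best cost attainable with continuous rules (Corollary~\ref{cor:bounds}).\medskip

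\noindent\textbf{Undecidability for AC power networks.}
The negative result holds for lossless networks with two uncertain loads and two adjustable generators (Theorem~\ref{thm:acopf}). In these networks the power flow equations always have a unique solution with voltage magnitudes in $[1/2,2]$, and its Jacobian is non-singular. The usual ARO problem is feasible, and two fixed set points suffice for it. The positive and negative instances are separated by $0.1$ per unit in voltage. The networks are artificial in two respects: their susceptances span many orders of magnitude, and we impose no limits on line flows or angle differences.

\subsection{Existing results on decision rules and their existence}\label{subsec:lit}

Affine rules go back to \cite{BGGN} and were applied to ACOPF in \cite{LB}. Polynomial rules are studied in \cite{BIP}, and dual bounds on the loss caused by affine rules in \cite{KWG}. Sufficient conditions for robust solvability of non-linear equalities have been derived from fixed-point theorems \cite{LTMR} and from topological degree \cite{DKLR}. An example in \cite{LTMR} shows that voltage limits can cut holes in the set of feasible dispatches. Holes of this kind drive our construction.

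ACOPF is strongly NP-hard \cite{BV}, and the complexity of robust linear problems is examined in \cite{PKGH}. Without a continuity requirement, two-stage quadratic ARO is always decidable by quantifier elimination \cite{BPR}. The same is true for polynomial rules of any given degree. We are not aware of an earlier undecidability result for decision rules in two-stage ARO or in ACOPF.

The closest results come from computational topology. The existence of a continuous extension of a map is undecidable \cite{CKMVW}, and Franek and Kr\v{c}\'al \cite{FK} deduce the same for robust satisfiability of systems of equations in certain higher dimensions. A classical argument also gives undecidability if a second-stage feasible set may have a fundamental group with unsolvable word problem. These arguments do not reach two recourse controls. In that case the feasible sets are open surfaces, whose fundamental groups are free and whose higher homotopy groups vanish. We therefore encode the computation in the way the holes move as the uncertainty varies.

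For this we combine several known tools: Artin's action of braids on a free group \cite{Birman}, Mihailova's subgroup \cite{Mih}, and counting quasimorphisms \cite{Brooks}. Mihailova's subgroup is used to produce undecidable orbit problems in \cite{BMV}, and quasimorphisms on free products that are invariant under automorphisms are constructed in \cite{Karl}. Our positive result rests on theorems of Hardt \cite{Hardt} and Michael \cite{Michael}.

Section~\ref{sec:problem} formulates the problem and states the classification. Sections~\ref{sec:one} and~\ref{sec:two} prove its positive and negative parts. Section~\ref{sec:acopf} treats power networks, and Section~\ref{sec:concl} concludes.

\section{Problem formulation and main result}\label{sec:problem}

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. All input data are rational. We often use the Tarski--Seidenberg theorem: quantifiers can be eliminated algorithmically from first-order formulas over the reals, so first-order sentences are decidable \cite{BPR}.

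The first-stage decision $y$ lies in a semialgebraic set $S_y$ and has a quadratic cost $f(y)$. The uncertainty $\zeta$ lies in an ellipsoid, which we normalize to the closed unit ball $\Omega\subset\R^{n_\zeta}$, $n_\zeta\ge1$. The second stage consists of \emph{recourse controls} $u\in\R^{n_u}$ and \emph{state variables} $x\in\R^{n_x}$. Let $L$ and $G$ be quadratic mappings, where $L$ has $n_x$ components, and define
\begin{equation}\label{def:X}
X(y,\zeta)=\Big\{(u,x):\ L(y,\zeta,u,x)=0,\ \ G(y,\zeta,u,x)>0,\ \ \det\tfrac{\partial L}{\partial x}(y,\zeta,u,x)\ne0\Big\}.
\end{equation}
The condition on the determinant is the non-singularity requirement in the implicit decision rules condition of \cite{KGM}.

\begin{problem}[Two-stage quadratic ARO with a continuous rule]\label{pr:cont}
\begin{align*}
z^c=\inf_y\quad&f(y)\\
\st\quad&y\in S_y,\\
&\text{there is a continuous map $p$ on $\Omega$ with $p(\zeta)\in X(y,\zeta)$ for all $\zeta\in\Omega$.}
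\end{align*}
\end{problem}

We denote the feasible set of Problem~\ref{pr:cont} by $S_y^c$. Dropping the word ``continuous'' gives the usual ARO problem.

\begin{theorem}[Classification]\label{thm:main}
Fix $n_\zeta$ and $n_u$.
\begin{enumerate}[label=(\alph*)]
\item If $\min\{n_\zeta,n_u\}\le1$, then $S_y^c$ is semialgebraic. A description of $S_y^c$ and the value $z^c$ can be computed from the data.\label{main:a}
\item If $\min\{n_\zeta,n_u\}\ge2$, then feasibility of Problem~\ref{pr:cont} is undecidable. This holds even for instances without first-stage variables in which $\partial L/\partial x$ is the identity and the usual ARO problem is feasible.\label{main:b}
\end{enumerate}
\end{theorem}

\section{One uncertain parameter or one recourse control}\label{sec:one}

In this section we show that the only obstruction in low dimensions is the need to choose connected components of the sets $X(y,\zeta)$ consistently. A non-empty space is called \emph{$(k-1)$-connected} if every continuous map into it from a sphere of dimension less than $k$ extends to the ball. We use two published results.

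\begin{theorem}[Hardt \cite{Hardt}; see also \cite{BPR}]\label{thm:hardt}
Let $\pi:E\to S$ be a continuous semialgebraic map. There is a finite semialgebraic partition of $S$ such that, for each part $T$, the set $\pi^{-1}(T)$ is semialgebraically homeomorphic to a product $T\times X_T$, with $\pi$ corresponding to the projection on $T$.
\end{theorem}

For rational data, the partition and the homeomorphisms can be defined over the real algebraic numbers. They can therefore be computed by enumerating candidates and checking each with the Tarski--Seidenberg theorem.

\begin{theorem}[Michael \cite{Michael}, Theorem 1.2]\label{thm:michael}
Let $\Psi$ be a lower semicontinuous map from a paracompact space of dimension at most $k$ to the non-empty closed subsets of a completely metrizable space. Suppose that every value of $\Psi$ is $(k-1)$-connected. Suppose also that every neighborhood $W$ of a point in the union of the values contains a neighborhood $W'$ of that point with the following property: for all $\zeta$, every map of a sphere of dimension less than $k$ into $\Psi(\zeta)\cap W'$ is contractible in $\Psi(\zeta)\cap W$. Then $\Psi$ has a continuous selection.
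\end{theorem}

\begin{proposition}\label{prop:dec}
Suppose that every connected component of every set $X(y,\zeta)$ is $(n_\zeta-1)$-connected. Then $S_y^c$ is semialgebraic, and a description of it can be computed.
\end{proposition}

\begin{proof}
Let $E=\{(y,\zeta,u,x):y\in S_y,\ \zeta\in\Omega,\ (u,x)\in X(y,\zeta)\}$, and let $\pi$ be the projection on $S_y\times\Omega$. For subsets of $E$ or of $S_y\times\Omega$, a subscript $y$ denotes the slice at $y$. By the implicit function theorem, each point of $E_y$ has arbitrarily small open neighborhoods that the coordinates $(\zeta,u)$ map homeomorphically onto the product of an open subset of $\Omega$ and an open ball. We call these neighborhoods \emph{charts}. In particular, the projection $E_y\to\Omega$ is open.

Apply Theorem~\ref{thm:hardt} to $\pi$. Refine the partition by a cylindrical algebraic decomposition \cite{BPR}, so that every part $T$ and every non-empty slice $T_y$ is connected. The components of $\pi^{-1}(T)$ are finitely many computable semialgebraic sets. Each of them meets every fiber over $T$ in exactly one component of that fiber.

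A \emph{candidate} is a set $E'\subseteq E$ obtained by taking at most one component of $\pi^{-1}(T)$ for each $T$. We claim that $y\in S_y^c$ if and only if some candidate satisfies
\begin{equation}\label{eq:good}
E'_y\text{ is open in }E_y\text{ and projects onto }\Omega.
\end{equation}
There are finitely many candidates, and \eqref{eq:good} is a first-order condition on $y$. Thus the claim proves the proposition.

Let $p$ be a continuous rule for $y$. Its graph over a non-empty slice $T_y$ is connected, so it lies in one component of $\pi^{-1}(T)$. Let $E'$ consist of these components. Then $E'_y$ is the set of points that can be joined to the graph of $p$ by a path within their own fiber. Take such a point $e$, lying over $\zeta$. Cover its path by a finite sequence of charts so that consecutive charts intersect over $\zeta$. Since the projection is open, they also intersect over every $\zeta'$ close to $\zeta$. Moreover, the last chart contains $(\zeta',p(\zeta'))$ for such $\zeta'$. Charts have connected fibers, so a neighborhood of $e$ lies in $E'_y$. This proves \eqref{eq:good}.

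Conversely, assume \eqref{eq:good}, and let $\Psi(\zeta)$ be the fiber of $E'_y$ over $\zeta$. The space $E'_y$ is locally closed in a Euclidean space, and hence completely metrizable. The map $\Psi$ is lower semicontinuous because the projection is open. Its values are closed in $E'_y$ and are $(n_\zeta-1)$-connected by assumption. A chart contained in $E'_y$ meets each value in a ball or in the empty set. Theorem~\ref{thm:michael} now gives a continuous rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:a}]
If $n_\zeta=1$, the hypothesis of Proposition~\ref{prop:dec} holds because components of semialgebraic sets are path-connected. If $n_u=0$, the components are points. If $n_u=1$, each component is a connected one-dimensional manifold on which $u$ is a local coordinate everywhere. It cannot be a circle, since $u$ would attain a maximum, so it is an open interval. Thus Proposition~\ref{prop:dec} applies in all cases, and $z^c$ is obtained by quantifier elimination.
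\end{proof}

\section{Two uncertain parameters and two recourse controls}\label{sec:two}

By the Novikov--Boone theorem \cite[Chapter IV]{LS}, there is a finitely presented group
\[
\Pi=\langle a_1,\dots,a_m\mid R_1,\dots,R_l\rangle
\]
for which no algorithm decides whether a given word $w$ represents the identity. We fix such a group. We denote the free group on $a_1,\dots,a_m$ by $\Phi$ and write $g\equiv g'$ if $g,g'\in\Phi$ are equal in $\Pi$.

The reduction works as follows. A fixed number of obstacles move in the plane of controls as $\zeta$ ranges over a disc with holes. Along two boundary circles, the control must wind around the obstacles in prescribed patterns. Carrying a pattern around a hole transforms it by a braid. If $w\equiv1$, a sequence of such transformations turns one pattern into the other. If $w\not\equiv1$, a counting argument excludes every continuous rule. We begin with the algebra.

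\subsection{An equation in a free group}\label{subsec:group}

Let $A$ and $B$ be the free groups on $a_0,\dots,a_m$ and $b_0,\dots,b_m$. Let $F=A*B$, with the ordered basis $a_0,\dots,a_m,b_0,\dots,b_m$ of size $n=2m+2$. For consecutive basis elements $e,e'$, the \emph{Artin automorphism} sends $e\mapsto ee'e^{-1}$ and $e'\mapsto e$, and fixes the other basis elements. A \emph{pure braid automorphism} is a product of Artin automorphisms and their inverses that sends every basis element to a conjugate of itself.

\begin{lemma}\label{lem:action}
There is a homomorphism $g\mapsto\varphi_g$ from $\Phi$ to the pure braid automorphisms of $F$ such that each $\varphi_g$ preserves $A$ and fixes $B$ pointwise, and the map $g\mapsto\varphi_g(a_0)$ is injective.
\end{lemma}

\begin{proof}
Let $\varphi_{a_1}$ be the inverse square of the Artin automorphism for $a_0,a_1$. It acts by
\[
a_0\mapsto a_1^{-1}a_0a_1,\qquad a_1\mapsto a_1^{-1}a_0^{-1}a_1a_0a_1 .
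\]
For $i\in[m]$, a product $\beta_i$ of inverse Artin automorphisms on $a_1,\dots,a_m$ sends $a_1$ to $a_i$. Put $\varphi_{a_i}=\beta_i\varphi_{a_1}\beta_i^{-1}$, and extend this to a homomorphism on $\Phi$. Then $\varphi_{a_i}(a_0)=a_i^{-1}a_0a_i$. Let $\varrho:A\to\Phi$ be the homomorphism that deletes $a_0$. We have $\varrho\varphi_g=\varrho$ on $A$, since this holds when $g$ is a generator.

We claim that $\varphi_g(a_0)=\tilde g^{-1}a_0\tilde g$ for some $\tilde g\in A$ with $\varrho(\tilde g)=g$. This is true for generators. If it is true for $g$ and $g'$, then $\tilde g\,\varphi_g(\tilde g')$ works for $gg'$, and $\varphi_g^{-1}(\tilde g)^{-1}$ works for $g^{-1}$. The centralizer of $a_0$ consists of its powers. Hence $\varphi_g(a_0)$ determines $\varrho(\tilde g)=g$.
\end{proof}

Define $\psi_g$ in the same way on $B$, with $b_i$ in place of $a_i$. The automorphisms $\varphi_g$ and $\psi_{g'}$ commute. Following Mihailova \cite{Mih}, consider the group
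\[
H=\{\varphi_g\psi_{g'}:\ g\equiv g'\}.
\]
It is generated by the elements $\varphi_{a_i}\psi_{a_i}$ and $\varphi_{R_j}$. Indeed, these generate all $\varphi_g\psi_g$, hence all $\varphi_{gR_jg^{-1}}$, and hence all $\varphi_g$ with $g\equiv1$. Denote these generators by $h_1,\dots,h_{r-1}$, and put $h_r=(h_1\cdots h_{r-1})^{-1}$. Since $h_1\cdots h_r=1$, every element of $H$ is a product of the $h_i$ without inverses.

We work in the semidirect product $F\rtimes H$, where $hch^{-1}=h(c)$ for $c\in F$ and $h\in H$. Two elements are \emph{$F$-conjugate} if they are conjugate by an element of $F$. For $w\in\Phi$, define
\[
N=12r+13,\qquad t=(a_0b_0)^N,\qquad t_w=\big(\varphi_w(a_0)\,b_0\big)^N .
\]

\begin{proposition}\label{prop:eq}
The equation
\begin{equation}\label{eq:group}
(c_1h_1c_1^{-1})\cdots(c_rh_rc_r^{-1})\,(c_0\,t\,c_0^{-1})=t_w
\end{equation}
has a solution $c_0,\dots,c_r\in F$ if and only if $w\equiv1$.
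\end{proposition}

\begin{proof}
First, let $w\equiv1$. Call a tuple $(g_1,\dots,g_r,q)$ \emph{admissible} if each $g_i$ is $F$-conjugate to $h_i$, $q\in F$, and $g_1\cdots g_rq=t_w$. The tuple $(h_1,\dots,h_r,t_w)$ is admissible. Given an admissible tuple and $j\in[r]$, put $q'=g_jqg_j^{-1}\in F$ and
\[
g_i'=g_i\ \ (i<j),\qquad g_j'=q'g_jq'^{-1},\qquad g_i'=(q'q^{-1})\,g_i\,(q'q^{-1})^{-1}\ \ (i>j).
\]
Since $q'g_jq^{-1}=g_j$, we have
\[
g_j'\cdots g_r'\,q'=q'g_jq^{-1}\,g_{j+1}\cdots g_r\,q=g_j\cdots g_r\,q .
\]
So the new tuple is admissible, and its last entry $q'$ is $F$-conjugate to $h_j(q)$. Now $\varphi_w^{-1}$ belongs to $H$ and is thus a product of the $h_j$. Repeating the step, we reach an admissible tuple whose last entry is $F$-conjugate to $\varphi_w^{-1}(t_w)=t$. This tuple solves \eqref{eq:group}.

Next, let $w\not\equiv1$. Every $c\in F$ is a unique product $e_1\cdots e_k$ of \emph{syllables}, that is, non-trivial elements taken alternately from $A$ and $B$. Let
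\[
\cO=\{(h(a_0),h(b_0)):h\in H\}\subset A\times B .
\]
Let $\nu(c)$ be the number of indices $i$ with $(e_i,e_{i+1})\in\cO$, and put $\chi(c)=\nu(c)-\nu(c^{-1})$. Each pair of consecutive syllables contributes $0$, $1$ or $-1$ to $\chi$. The group $H$ acts on each syllable separately and preserves $\cO$, so $\chi(h(c))=\chi(c)$ for all $h\in H$.

We claim that
\begin{equation}\label{eq:defect}
|\chi(cc')-\chi(c)-\chi(c')|\le6 .
\end{equation}
Cancelling as many whole syllables as possible, we can write the three syllable decompositions as
\[
c=\alpha\,e\,\beta,\qquad c'=\beta^{-1}e'\,\gamma,\qquad cc'=\alpha\,(ee')\,\gamma .
\]
Here $\alpha,\beta,\gamma$ are possibly empty strings of syllables, and $e,e',ee'$ are either all single syllables or all absent. The values $\chi(c)$, $\chi(c')$ and $\chi(cc')$ differ by at most two from $\chi(\alpha)+\chi(\beta)$, $-\chi(\beta)+\chi(\gamma)$ and $\chi(\alpha)+\chi(\gamma)$, respectively. This proves \eqref{eq:defect}. Extend $\chi$ to $F\rtimes H$ by $\chi(ch)=\chi(c)$. Since $(ch)(c'h')=c\,h(c')\,hh'$ and $\chi$ is $H$-invariant, \eqref{eq:defect} holds on $F\rtimes H$ as well.

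The second entry of a pair in $\cO$ is conjugate to $b_0$, so it is never $b_0^{-1}$. Hence $\nu(t^{-1})=\nu(t_w^{-1})=0$ and $\chi(t)=N$. By Lemma~\ref{lem:action}, the pair $(\varphi_w(a_0),b_0)$ equals $(\varphi_g(a_0),\psi_{g'}(b_0))$ only for $g=w$ and $g'=1$. This pair is therefore not in $\cO$, and $\chi(t_w)=0$.

Suppose that \eqref{eq:group} holds. By \eqref{eq:defect},
\[
|\chi(c_ih_ic_i^{-1})|=|\chi(c_i\,h_i(c_i)^{-1})|\le6\quad(i\in[r]),\qquad |\chi(c_0tc_0^{-1})-N|\le12 .
\]
Applying \eqref{eq:defect} another $r$ times gives $|\chi(t_w)-N|\le12r+12$. This contradicts the choice of $N$.
\end{proof}

\subsection{From the equation to moving obstacles}\label{subsec:obst}

In this subsection, $\Omega$ is the unit disc. Fix $n$ distinct rational points in an open disc $\mathbb D\subset\R^2$, which we call the base configuration, and a rational point $u^0$ outside the closure of $\mathbb D$. We identify $F$ with the fundamental group, based at $u^0$, of the plane without these $n$ points.

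We recall two standard facts \cite{FN}, \cite[Chapter 1]{Birman}. First, let $P$ be a disc with holes, and let $\hat\omega:P\to\mathbb D^n$ be continuous, with pairwise distinct coordinates and with the base configuration as its value at a base point $\zeta^0$. Then
\begin{equation}\label{eq:bundle}
\{(\zeta,u)\in P\times\R^2:\ u\ne\hat\omega_j(\zeta)\text{ for all }j\in[n]\}
\end{equation}
is a locally trivial bundle over $P$, and the constant section $u^0$ identifies its fundamental group with $F\rtimes\pi_1(P)$. Second, a loop in $P$ acts on $F$ through the corresponding loop of configurations, and every pure braid automorphism is the action of some loop of configurations.

Fix rational polygonal discs with $r+1$ holes, $P_0\subset P_1$, in the interior of $\Omega$, where $P_1$ is obtained from $P_0$ by adding a closed collar $C$ along the whole boundary. The collar consists of an outer annulus $C_{\rm out}$ and annuli $C_0,\dots,C_r$ around the holes. Take $\zeta^0$ on the outer boundary of $P_0$. Choose a disc $\Delta$ that contains $C_1,\dots,C_r$ and misses $C_0$ and $C_{\rm out}$. Choose free generators $\gamma_0,\dots,\gamma_r$ of $\pi_1(P_0)=\pi_1(P_1)$ that go around the holes, such that $\gamma_0$ stays outside $\Delta$ and $\gamma_1\cdots\gamma_r\gamma_0$ is the outer boundary.

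Assign to $\gamma_i$, for $i\in[r-1]$, a loop of configurations that acts as $h_i$. Assign to $\gamma_r$ the inverse of the product of these loops. The product of all $r$ loops is null-homotopic. Hence the assignment is realized by a map $\hat\omega$ on $P_1$ that equals the base configuration outside $\Delta$. After an approximation, $\hat\omega$ is piecewise affine with rational data. None of these objects depends on $w$.

Fix rational polygonal loops that represent the basis of $F$. Given $w$, we compute a piecewise affine section $\hat s$ of \eqref{eq:bundle} over $C$ as follows. On $C_1,\dots,C_r$ it equals $u^0$. Around $C_0$ it runs through the fixed loops so as to spell $t$, and around $C_{\rm out}$ it spells $t_w$. Extend $\hat s$ to a piecewise affine function on $P_1$ by triangulating and giving each new vertex the value $u^0$. The extension need not avoid $\hat\omega$. Define the \emph{obstacles}
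\[
\omega_j=\kappa\,(\hat\omega_j-\hat s),\qquad j\in[n].
\]
The values of $\hat s$ lie in a fixed bounded set, and over $C$ they lie on the fixed loops. We can therefore choose rational constants $\kappa>0$ and $\delta\in(0,1/8)$, \emph{independent of $w$}, such that
\begin{equation}\label{eq:sep}
\|\omega_j\|\le\tfrac14\ \text{ on }P_1,\qquad \|\omega_i-\omega_j\|>4\delta\ \text{ on }P_1\ \ (i\ne j),\qquad \|\omega_j\|>4\delta\ \text{ on }C .
\end{equation}
We say that a function $s$ \emph{avoids the obstacles} if $s(\zeta)\ne\omega_j(\zeta)$ for all $j$ and all $\zeta$ in its domain.

\begin{lemma}\label{lem:section}
\begin{enumerate}[label=(\alph*)]
\item If $w\equiv1$, some continuous $s:P_0\to\R^2$ avoids the obstacles and vanishes on $\partial P_0$.\label{sec:a}
\item If $w\not\equiv1$, no continuous $s:P_1\to\R^2$ avoids the obstacles and satisfies $\|s\|\le2\delta$ on $\partial P_1$.\label{sec:b}
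\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be $P_0$ or $P_1$. The substitution $s\mapsto\hat s+s/\kappa$ turns continuous functions that avoid the obstacles into sections of \eqref{eq:bundle}. It turns the boundary value $0$ into $\hat s$. We determine when there is a section whose restriction to $\partial P$ is homotopic to $\hat s$ through sections.

The fiber is connected, so we may assume that the section takes the value $u^0$ at $\zeta^0$. It then maps $\gamma_i$ to an element $\xi_i\gamma_i$ of $F\rtimes\pi_1(P)$ with $\xi_i\in F$. Every tuple $(\xi_0,\dots,\xi_r)$ occurs, because $P$ deformation retracts onto a wedge of the loops $\gamma_i$.

Two sections over a circle are homotopic through sections exactly when their classes are $F$-conjugate. To see this, cut the circle at one point. Sections with a fixed value at the cut are classified by $F$, and moving that value along a loop of the fiber conjugates the class by the loop. Thus the boundary condition says that
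\begin{itemize}
\item $\xi_i\gamma_i$ is $F$-conjugate to $\gamma_i$ for each $i\in[r]$,
\item $\xi_0\gamma_0$ is $F$-conjugate to $t\gamma_0$, and
\item $(\xi_1\gamma_1)\cdots(\xi_r\gamma_r)(\xi_0\gamma_0)$ is $F$-conjugate to $t_w\gamma_1\cdots\gamma_r\gamma_0$.
\end{itemize}
These conditions depend on the $\gamma_i$ only through their actions on $F$. So we may replace $\gamma_i$ by $h_i$ for $i\in[r]$, and $\gamma_0$ by $1$. Conjugating all factors by one element of $F$ turns the last condition into an equality, which is \eqref{eq:group}. By Proposition~\ref{prop:eq}, the required section exists if and only if $w\equiv1$.

A homotopy of sections over $\partial P$ extends over $P$, by the homotopy lifting property. This gives~\ref{sec:a}. If $s$ were as in~\ref{sec:b}, then by \eqref{eq:sep} the straight-line homotopy from $s$ to $0$ on $\partial P_1$ would avoid the obstacles. This would imply $w\equiv1$.
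\end{proof}

\subsection{From obstacles to quadratic constraints}\label{subsec:quad}

We now add a margin. Let $Q=[-1,1]^2$. The \emph{jump} of a function $s$ at $\zeta$ is the infimum, over the neighborhoods $W$ of $\zeta$, of the diameter of $s(W)$.

\begin{proposition}\label{prop:KZ}
Given $w$, one can compute disjoint compact semialgebraic sets $K,Z\subset\Omega\times Q$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item On $K$ we have $\|u\|\le1/2$. For every $\zeta\in\Omega$, we have $(\zeta,u)\in K$ for $u=(0,0)$ or for $u=(1/2,0)$.\label{KZ:a}
\item If $w\equiv1$, then $K$ contains the graph of a continuous function on $\Omega$.\label{KZ:b}
\item If $w\not\equiv1$, then every function $s:\Omega\to Q$ whose graph misses $Z$ has a jump of at least $\delta$ at some point.\label{KZ:c}
\end{enumerate}
\end{proposition}

\begin{proof}
Define
\begin{align*}
K&=\big\{(\zeta,u):\zeta\in P_0,\ \|u\|\le\tfrac12,\ \min_j\|u-\omega_j(\zeta)\|\ge2\delta\big\}\ \cup\ \big((\Omega\setminus\operatorname{int}P_0)\times\{0\}\big),\\
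Z&=\big\{(\zeta,u)\in P_1\times Q:\min_j\|u-\omega_j(\zeta)\|\le\delta\big\}\ \cup\ \big\{(\zeta,u)\in\partial P_1\times Q:\|u\|\ge\delta\big\}.
\end{align*}
Disjointness and~\ref{KZ:a} follow from \eqref{eq:sep} and from $P_0\cap\partial P_1=\emptyset$.

For~\ref{KZ:b}, take $s$ from Lemma~\ref{lem:section}\ref{sec:a} and project its values onto the disc $\|u\|\le1/2$. It still avoids the obstacles. Whenever $s(\zeta)$ is within distance $2\delta$ of some $\omega_j(\zeta)$, push it radially to distance $2\delta$. By \eqref{eq:sep}, the discs involved are disjoint, lie in $\|u\|\le1/2$, and do not contain $0$ over $\partial P_0$. The resulting function is thus continuous and vanishes on $\partial P_0$. Extend it to $\Omega$ by zero.

For~\ref{KZ:c}, suppose that all jumps of $s$ are smaller than $\delta$. Cover $\Omega$ by finitely many open sets $W_k$ such that $s(W_k)$ has diameter less than $\delta$. Choose points $\zeta^k\in W_k$ and a subordinate partition of unity $(\eta_k)$. The function $s'=\sum_k\eta_k\,s(\zeta^k)$ is continuous, and $\|s'-s\|<\delta$ everywhere. Since the graph of $s$ misses $Z$, the function $s'$ avoids the obstacles on $P_1$ and satisfies $\|s'\|<2\delta$ on $\partial P_1$. This contradicts Lemma~\ref{lem:section}\ref{sec:b}.
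\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{main:b}]
Given $w$, compute $K$ and $Z$. By compactness, $Z$ is covered by finitely many open balls in $\R^4$, with rational centers $v^j$ and radii $\rho_j$, whose closures miss $K$. We find such balls by enumeration and the Tarski--Seidenberg theorem. Put $v=(\zeta_1,\zeta_2,u_1,u_2)$ and impose
\begin{equation}\label{eq:inst}
x_j-\|v-v^j\|^2=0,\qquad x_j-\rho_j^2>0\quad\text{for all }j,\qquad 1-u_i^2>0\quad\text{for all }i\in[n_u].
\end{equation}
Set the controls other than $u_1,u_2$ to zero. Then Proposition~\ref{prop:KZ}\ref{KZ:a} shows that the usual ARO problem is feasible, and Proposition~\ref{prop:KZ}\ref{KZ:b} gives a continuous rule if $w\equiv1$. Conversely, restrict a continuous rule to the disc spanned by the first two coordinates of $\zeta$. The graph of $(u_1,u_2)$ then misses $Z$, so $w\equiv1$ by Proposition~\ref{prop:KZ}\ref{KZ:c}.
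\end{proof}

The same proof applies if the inequalities in \eqref{eq:inst} are non-strict. It also rules out any complete method for certifying that a continuous rule is nearly optimal among continuous rules.

\begin{corollary}[No convergent lower bounds]\label{cor:bounds}
Let $n_\zeta,n_u\ge2$. No algorithm produces, for every feasible instance of Problem~\ref{pr:cont}, a sequence of rational lower bounds converging to $z^c$. This holds even if it is known that $z^c\in\{0,1\}$ and that $z^c$ is attained by a polynomial rule.
\end{corollary}

\begin{proof}
Let $S_y=\{0,1\}$ and $f(y)=y$, and replace the second constraint in \eqref{eq:inst} by $x_j-\rho_j^2+(\rho_j^2+1)y>0$. For $y=1$, the rule with $u=0$ is feasible. Thus $z^c=0$ if $w\equiv1$, and $z^c=1$ otherwise. Since the inequalities are strict, the Weierstrass theorem turns a continuous rule into a polynomial one. Convergent lower bounds would eventually become positive exactly when $w\not\equiv1$. The words with $w\equiv1$ can be enumerated from the relators. Running the two procedures in parallel would solve the word problem in $\Pi$.
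\end{proof}

\section{Adjustable ACOPF with two uncertain loads and two generators}\label{sec:acopf}

The constraints \eqref{eq:inst} were designed for the reduction. The power flow equations are much more structured, so one could hope that they exclude this behavior. In this section we show that they do not.

\subsection{Robust ACOPF formulation}\label{subsec:form}

Consider a lossless network with a reference bus $0$, where $V_0=1$, and line susceptances $B_{ij}=B_{ji}\ge0$. Every other bus $i$ is a PQ bus with active and reactive injections $p_i$ and $q_i$. With $\im$ denoting the imaginary unit, the complex voltages satisfy
\begin{equation}\label{eq:pf}
\overline{V_i}\sum_jB_{ij}(V_i-V_j)=q_i+\im\,p_i\qquad\text{for all }i\ne0 .
\end{equation}
Buses $1$ and $2$ carry uncertain active loads, which are affine functions of $\zeta_1$ and $\zeta_2$, respectively, for $\zeta$ in the unit disc $\Omega$. Buses $3$ and $4$ carry generators whose active outputs are affine functions of $u_1$ and $u_2$. The box $Q$ represents their capacity limits. All other injections are fixed, and the reference bus balances the system. A \emph{policy} is a function $s:\Omega\to Q$.

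We call the network \emph{regular} if, for every $v=(\zeta,u)\in[-1,1]^4$, system \eqref{eq:pf} has exactly one solution $V(v)$ with all magnitudes in $[1/2,2]$, and the Jacobian at this solution is non-singular. In rectangular coordinates, \eqref{eq:pf} together with voltage limits gives an instance of Problem~\ref{pr:cont} with $n_\zeta=n_u=2$.

\begin{theorem}[Undecidability for power networks]\label{thm:acopf}
There is an absolute constant $\delta>0$ such that no algorithm distinguishes the following two cases for regular lossless networks with rational data.
\begin{enumerate}[label=(\roman*)]
\item Some polynomial policy keeps all voltage magnitudes in $(0.98,1.02)$ for all $\zeta\in\Omega$.\label{yes}
\item Under every policy whose jumps are all smaller than $\delta$, and in particular under every continuous policy, some voltage magnitude is below $0.88$ for some $\zeta\in\Omega$.\label{no}
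\end{enumerate}
This holds even if, for every $\zeta\in\Omega$, one of the set points $u=(0,0)$ and $u=(1/2,0)$ keeps all voltage magnitudes in $(0.98,1.02)$.
\end{theorem}

Thus the existence of a continuous policy is undecidable for both of the customary voltage bands, $\pm5\%$ and $\pm10\%$.

\subsection{Networks with prescribed safe and unsafe sets}\label{subsec:net}

\begin{proposition}\label{prop:net}
Given disjoint compact semialgebraic sets $K,Z\subset[-1,1]^4$, one can compute a regular network with rational data such that all voltage magnitudes lie in $(0.98,1.02)$ for $v\in K$, and some voltage magnitude is below $0.88$ for each $v\in Z$.
\end{proposition}

We first build an idealized network in which each bus reacts only to earlier buses.

\begin{definition}[Cascade]
A cascade consists of buses $0,1,\dots,M$ and, for each $i\in[M]$, rational weights $\alpha_{ij}\ge0$, $j<i$, that sum to one, and a complex number $\sigma_i$ with $|\sigma_i|\le0.15$. Its voltages satisfy $V_0=1$ and
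\begin{equation}\label{eq:casc}
V_i-\sigma_i/\overline{V_i}=U_i,\qquad\text{where }U_i=\sum_{j<i}\alpha_{ij}V_j .
\end{equation}
For $i\le4$ we require $\alpha_{i0}=1$ and $\sigma_i=\mp\im(2+v_i)/400$, with the minus sign for the two loads. The other $\sigma_i$ are constants.
\end{definition}

\begin{lemma}\label{lem:casc}
Suppose that, for every $v\in[-1,1]^4$, a cascade has a solution with all magnitudes in $(1/2,2)$. Then this solution is a uniform limit of the solutions of regular networks with rational data.
\end{lemma}

\begin{proof}
On the set $|V|\ge1/2$, the map $V\mapsto\sigma_i/\overline V$ has Lipschitz constant at most $0.6$. So the left-hand side of \eqref{eq:casc} is injective there and has a non-singular derivative. The system is triangular. Hence its solution is unique among those with magnitudes in $[1/2,2]$, and its Jacobian is non-singular.

For $\lambda>0$, put $B_{ij}=\lambda^i\alpha_{ij}$ for $j<i$, and $q_i+\im p_i=\lambda^i\sigma_i$. Dividing \eqref{eq:pf} by $\lambda^i\overline{V_i}$ gives
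\[
V_i-\sum_{j<i}\alpha_{ij}V_j+\sum_{k>i}\lambda^{k-i}\alpha_{ki}(V_i-V_k)=\sigma_i/\overline{V_i},
\]
which is \eqref{eq:casc} at $\lambda=0$. Let $\lambda$ tend to zero through rational values, and at the same time replace the constants $\sigma_i$ by rational approximations that converge to them. By the implicit function theorem and compactness of the cube, there is eventually a unique solution in a fixed neighborhood of the cascade solution, for all $v$. Its Jacobian is non-singular, and it converges uniformly. Eventually there are no other solutions with magnitudes in $[1/2,2]$, since a sequence of such solutions would accumulate at a second solution of \eqref{eq:casc}.
\end{proof}

Appending buses to a cascade does not change the earlier voltages. The next lemma uses this to detect one value of $v$. Long paths convert a small change in magnitude into a large change in phase, and averaging converts it back.

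\begin{lemma}\label{lem:detect}
Let $W_1(v),\dots,W_k(v)$ be voltages of a cascade that are continuous and satisfy $|W_i-1|\le0.01$ on $[-1,1]^4$. Let $\bar v$ be a point of this cube, and let $K$ be a compact subset of it. Suppose that for each $v\in K$ there is $i$ with $|W_i(v)|\ne|W_i(\bar v)|$. Then, for any rational $\mu\in(0,1)$, we can append buses with magnitudes in $(0.98,1.02)$, followed by one bus whose right-hand side in \eqref{eq:casc} is $U=1-\mu-\mu S(v)$. Here $S$ is continuous and
\[
|S|\le1.015\ \text{ on the cube},\qquad|S(\bar v)-1|\le0.015,\qquad|S|\le1.01\,\tfrac{k-1}{k}+0.01\ \text{ on }K .
\]
\end{lemma}

\begin{proof}
Attach a path of $\ell$ buses to a bus with voltage $W$, where $|W-1|\le0.01$. Give each bus of the path weight one on its predecessor and $\sigma=\im\theta/\ell$, where $\theta\in\R$. If $V^-$ is the voltage of the predecessor, then \eqref{eq:casc} reads $V(1-\sigma/|V|^2)=V^-$. Equivalently,
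\[
|V|^2+\frac{\theta^2}{\ell^2|V|^2}=|V^-|^2,\qquad\arg V=\arg V^-+\arctan\frac{\theta}{\ell|V|^2}.
\]
We take the larger root for $|V|^2$. For fixed $\theta$, each step changes the magnitude by $O(\ell^{-2})$. Therefore, as $\ell\to\infty$, all magnitudes on the path tend to $|W|$, and the last voltage tends to $W\exp(\im\theta/|W|^2)$, uniformly in $W$.

To each $W_i$ attach $2J$ such paths, with $\theta=(2j+1)\pi|W_i(\bar v)|^2$ for $j=-J,\dots,J-1$. Give the final bus weight $1-\mu$ on bus $0$ and weight $\mu/(2Jk)$ on the end of each path. Then $-S$ is the average of the end voltages. As $\ell\to\infty$, the function $S$ converges uniformly to
\[
-\frac1k\sum_{i=1}^kW_i\,D_J(\tau_i),\qquad\text{where}\quad\tau_i=\frac{|W_i(\bar v)|^2}{|W_i(v)|^2},\quad D_J(\tau)=\frac1{2J}\sum_{j=-J}^{J-1}e^{\im(2j+1)\pi\tau}.
\]
We have $|D_J|\le1$ and $D_J(1)=-1$. Summing the geometric series gives $|D_J(\tau)|\le1/(2J|\sin\pi\tau|)$. All $\tau_i$ lie in $[0.9,1.1]$, and $\max_i|\tau_i-1|$ is bounded away from zero on $K$ by compactness. So for large $J$ we have $\min_i|W_iD_J(\tau_i)|\le0.005$ on $K$. Finally, choose $\ell$ so large that $S$ is within $0.005$ of its limit and all magnitudes on the paths lie in $(0.98,1.02)$.
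\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
For $i\le4$, equation \eqref{eq:casc} has a solution with $|V_i|^2=\frac12\big(1+\sqrt{1-4|\sigma_i|^2}\big)$. This magnitude is strictly decreasing in $v_i$, and $|V_i-1|=|\sigma_i|/|V_i|<0.01$.

Fix $\bar v\in Z$. Since $\bar v\notin K$, Lemma~\ref{lem:detect} applies to $V_1,\dots,V_4$. Use it with $\mu=0.004$, and put $\sigma=0$ at the final bus. The voltage $W=U$ of this bus satisfies $|W-1|\le2.015\mu<0.01$. Moreover,
\[
|W(\bar v)|\le1-1.985\mu,\qquad|W|\ge1-1.77\mu\ \text{ on }K .
\]
Hence Lemma~\ref{lem:detect} applies again, to $W$ alone. Use it with $\mu=0.15$, and put $\sigma=0.15$ at the final bus, which we call the \emph{indicator} of $\bar v$. Its equation has a solution with
\[
|V|=\tfrac12\big(|U|+\sqrt{|U|^2+0.6}\big).
\]
The bounds of the lemma give the following.
\begin{itemize}
\item On the whole cube, $|U|\in[0.69,1.01]$, so $|V|\in(1/2,2)$.
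\item On $K$, $|U|\in[0.848,0.852]$, so $|V|\in(0.99,1.01)$.
\item At $\bar v$, $|U|\le0.703$, so $|V|<0.875$.
\end{itemize}
Thus the indicator has magnitude below $0.875$ on a neighborhood of $\bar v$. Finitely many of these neighborhoods cover $Z$. Append the corresponding constructions to the same four input buses. By Lemma~\ref{lem:casc}, a regular network with the required properties exists.

For a given rational network, regularity and the required bounds on $K$ and $Z$ form a first-order sentence. We can therefore find a suitable network by enumeration.
\end{proof}

\subsection{Consequences for redispatch policies}\label{subsec:cons}

\begin{proof}[Proof of Theorem~\ref{thm:acopf}]
Given $w$, compute $K$ and $Z$ by Proposition~\ref{prop:KZ}, and then a network by Proposition~\ref{prop:net}. The statement about the two set points follows from Proposition~\ref{prop:KZ}\ref{KZ:a}.

Let $w\equiv1$. Then $K$ contains the graph of a continuous policy with $\|u\|\le1/2$. All magnitudes lie in $(0.98,1.02)$ on a neighborhood of $K$, so a close enough polynomial approximation of this policy satisfies~\ref{yes}. If $w\not\equiv1$, then the graph of every policy with jumps smaller than $\delta$ meets $Z$, which gives~\ref{no}. An algorithm separating the two cases would solve the word problem in $\Pi$.
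\end{proof}

\begin{corollary}[No computable bound on the size of a policy]\label{cor:size}
Consider the regular networks in case~\ref{yes} of Theorem~\ref{thm:acopf}, with voltage limits $[0.9,1.1]$. For each of the following classes, the least $D$ for which the class contains a feasible policy is finite but is not bounded by any computable function of the encoding length of the network:
\begin{enumerate}[label=(\alph*)]
\item polynomials of degree at most $D$;
\item policies whose coordinates are built from at most $D$ affine functions by maxima and minima;
\item ReLU networks with at most $D$ neurons;
\item policies with Lipschitz constant at most $D$.
\end{enumerate}
\end{corollary}

\begin{proof}
Finiteness follows by uniform approximation of the policy in~\ref{yes}. Suppose that a computable bound exists, and let $D\ge1$ be its value for the network constructed from $w$. In cases (a)--(c), the class is a finite union of semialgebraic families with finitely many real parameters. The existence of a feasible policy in it is therefore decidable. Such a policy exists if and only if $w\equiv1$, a contradiction.

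In case (d), triangulate $P_1$ with mesh less than $\delta/D$. The graph of a feasible policy misses $Z$. If the policy is $D$-Lipschitz, its piecewise affine interpolant differs from it by less than $\delta$. The interpolant then avoids the obstacles and has norm at most $2\delta$ on $\partial P_1$. By Lemma~\ref{lem:section}\ref{sec:b}, a continuous function with these two properties that is affine on each triangle exists if and only if $w\equiv1$. Its existence is again a first-order sentence, which gives the same contradiction.
\end{proof}

\section{Conclusions and directions for future research}\label{sec:concl}

We determined the dimensions in which one can decide whether a two-stage robust quadratic problem has a continuous, strictly feasible rule with a non-singular Jacobian. With one uncertain parameter or at most one recourse control, it is enough to make finitely many consistent choices of components. With two of each, the question is undecidable, already for lossless AC networks with a unique and regular operating solution. A search through ever larger classes of continuous policies finds a policy in our positive instances, but no stopping criterion can recognize all negative ones. These results do not affect guarantees for the usual ARO problem or for any fixed parametric class of rules.

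Several questions remain. First, the algorithm behind Proposition~\ref{prop:dec} is not efficient, and the complexity of the decidable cases is open to study. Second, our networks have widely varying susceptances and large angle differences on weak lines. It would be useful to find engineering conditions under which the components of the feasible dispatch sets are contractible, since Proposition~\ref{prop:dec} would then apply in every dimension. Third, our rules depend only on the current value of the uncertainty. A controller with memory can move continuously without defining a single-valued function on $\Omega$, and our proofs do not cover such controllers.

\end{document}
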